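# THE TRADE-OFF BETWEEN SAMPLES AND CHANGES OF MEASURE IN CVAR-CONSTRAINED OPTIMIZATION WITH HEAVY-TAILED RISK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient methods can solve problems constrained by Conditional Value-at-Risk at a cost independent of the rarity parameter $\delta$, provided that an importance sampler is retuned at every iterate. We determine how much retuning is needed. We consider convex losses whose size and Lipschitz constant obey a power-law tail bound of index $\alpha>2$, in an oracle model where each round samples from a change of measure chosen by the algorithm. Let $\kappa$ be the ratio of the tail scale to the target accuracy. With $T$ rounds, the worst-case number of samples is $\kappa^2+\kappa^{\alpha}T^{-(3\alpha-2)/2}$, up to factors polylogarithmic in $\kappa$ in both resources. The upper bound holds for every $\delta$ and every dimension. The lower bound holds for $\delta\le\kappa^{-\alpha}$, already for linear portfolios with Pareto risk factors. For homogeneous losses, regularly varying risk factors and small $\delta$, the algorithm also approximately solves the original chance-constrained problem.

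## 1 INTRODUCTION

A designer who must keep failures rare at minimum cost faces the chance-constrained program

$$\min\{\boldsymbol c^T\boldsymbol x:\ \boldsymbol x\in X,\ \mathbb P(\phi(\boldsymbol x,\boldsymbol\xi)>\eta)\le\delta\}.\tag{$CCP_\delta$}$$

Here $X\subset\mathbb R^m$ is convex, $\boldsymbol\xi\in\mathbb R^d$ is the vector of risk factors, and the loss $\phi\ge0$ is convex in $\boldsymbol x$. The standard convex substitute is

$$f^*=\min\{\boldsymbol c^T\boldsymbol x:\ \boldsymbol x\in X,\ \mathrm{CVaR}_{1-\delta}\{\phi(\boldsymbol x,\boldsymbol\xi)\}\le\eta\},\tag{$CVaR_\delta$}$$

where $\mathrm{CVaR}_{1-\delta}\{Y\}=\min_z\{z+\delta^{-1}\mathbb E(Y-z)^+\}$. The minimum is attained at the quantile $\mathrm{VaR}_{1-\delta}\{Y\}$ (Rockafellar and Uryasev 2002).

For small $\delta$, both programs call for importance sampling, and the best sampler depends on the decision. One approach fixes a single change of measure for all decisions (Barrera et al. 2016; Blanchet, Zhang, and Zwart 2024). Another lets the sampler follow the iterates (Bardou et al. 2009; He et al. 2024; Asness et al. 2026; Lam and Meesena 2026). Our starting point is the work of Senapati et al. (2025), who precondition $(CVaR_\delta)$ for regularly varying risk factors and assume an oracle for a state-dependent sampler. Their bound is free of $\delta$, and their method calls for a new sampler at every step.

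Building a sampler is often the hardest part of rare-event simulation. We therefore ask what state dependence buys, and how often the sampler has to change. Let $\kappa$ be the tail scale of the loss divided by the target accuracy. Under the assumptions and in the oracle model of Section 2, Theorems 1 and 2 show that the worst-case number of samples with $T$ successive changes of measure is

$$\kappa^2+\frac{\kappa^\alpha}{T^{(3\alpha-2)/2}}.\tag{1}$$

The upper bound loses factors polylogarithmic in $\kappa$, in both samples and rounds. The lower bound loses only a constant and assumes $\delta\le\kappa^{-\alpha}$.

Thus a fixed sampler needs order $\kappa^\alpha$ samples, and no bounded number of updates improves this exponent. Up to logarithms, the optimal sample size $\kappa^2$ is reached exactly when $T$ reaches $\kappa^{2(\alpha-2)/(3\alpha-2)}$. For $\alpha=3$, the index in the experiments of Senapati et al. (2025), about $\kappa^{2/7}$ updates reduce the cost from $\kappa^3$ to $\kappa^2$.

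The closest earlier results use ball-oracle acceleration (Carmon et al. 2020; Asi et al. 2021). For a finite population of uniformly Lipschitz losses, Carmon and Hausler (2022) minimize CVaR with about $\varepsilon^{-2/3}$ full passes and $\varepsilon^{-2}$ further samples. Carmon et al. (2021) prove a corresponding lower bound for minimizing the maximal loss with a gradient oracle. Our losses have unbounded Lipschitz constants, a sample reveals an entire loss function, and (1) describes the whole trade-off. The exponent $(p-2)/(3p-2)$ is familiar from upper bounds for $\ell_p$ regression (Jambulapati et al. 2022). Other borrowed ideas are credited where they are used.

Section 2 gives the assumptions, two examples and the sampling model. Section 3 smooths and preconditions the problem. Section 4 proves the upper bound and transfers it to $(CCP_\delta)$. Section 5 proves the lower bound.

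### 1.1 Notation

Norms are Euclidean, $\Pi_U$ is the projection onto $U$, and $\mathbb I(\cdot)$ is an indicator. The law of $\boldsymbol\xi$ is $P$, and $\mu=P/\delta$. Constants in $O(\cdot)$ depend only on $\alpha$.

## 2 ASSUMPTIONS AND RUNNING EXAMPLES

Fix $\alpha>2$, an accuracy $\varepsilon>0$ and a scale $G\ge2\varepsilon$. Set $\kappa=G/\varepsilon$.

**Assumption 1** The set $X$ is compact and convex, with diameter at most 1. The loss $\phi$ is measurable and convex in $\boldsymbol x$, with a measurable subgradient $\nabla\phi$. A known measurable function $L$ satisfies $0\le\phi(\boldsymbol x,\boldsymbol\xi)\le L(\boldsymbol\xi)$ and $\|\nabla\phi(\boldsymbol x,\boldsymbol\xi)\|\le L(\boldsymbol\xi)$ for all $\boldsymbol x\in X$.

**Assumption 2** For $\varepsilon/8\le t\le G$, we have $\mathbb E[L^2\,\mathbb I(L>t)]\le\delta\,G^\alpha t^{2-\alpha}$.

**Definition 1** A point $\hat{\boldsymbol x}\in X$ is an *$\varepsilon$-solution* of a feasible program $(CVaR_\delta)$ if $\mathrm{CVaR}_{1-\delta}\{\phi(\hat{\boldsymbol x},\boldsymbol\xi)\}\le\eta+\varepsilon$ and $\boldsymbol c^T\hat{\boldsymbol x}\le f^*+\|\boldsymbol c\|/\kappa$.

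Assumption 2 is a finite-$\delta$ consequence of regular variation. Recall that $\boldsymbol\xi$ is regularly varying with index $\alpha$ and angular vector $\Theta$ if, for every $t>0$,

$$\frac{\mathbb P(\|\boldsymbol\xi\|>tr,\ \boldsymbol\xi/\|\boldsymbol\xi\|\in\cdot)}{\mathbb P(\|\boldsymbol\xi\|>r)}\to t^{-\alpha}\,\mathbb P(\Theta\in\cdot)\quad\text{weakly as }r\to\infty.$$

Let $b_\delta=\mathrm{VaR}_{1-\delta}\{\|\boldsymbol\xi\|\}$, and suppose that $L=L_0\|\boldsymbol\xi\|/b_\delta$. Karamata's theorem (Resnick 1987) gives $\delta^{-1}\mathbb E[L^2\mathbb I(L>t)]\to\frac{\alpha}{\alpha-2}L_0^\alpha t^{2-\alpha}$, locally uniformly in $t>0$. Hence Assumption 2 holds for all small $\delta$ with

$$G=2\left(\tfrac{\alpha}{\alpha-2}\right)^{1/\alpha}L_0,\tag{2}$$

which does not depend on $\delta$. Both examples of Senapati et al. (2025) can be put in this form.

### 2.1 Portfolio Optimization

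Write the holdings as $L_0\boldsymbol x/b_\delta$, with $\|\boldsymbol x\|\le1/2$. The loss is $\phi=L_0(\boldsymbol x^T\boldsymbol\xi)^+/b_\delta$.

The scale $G$ grows with the size of the problem. Take $m$ independent, identically distributed Pareto losses and $\eta=1$. As $\delta\to0$, the equally weighted portfolio that exhausts the risk budget has norm of order $m^{1/2-1/\alpha}\delta^{1/\alpha}$, while $b_\delta\sim(m/\delta)^{1/\alpha}$. A ball that contains this portfolio needs $L_0$ of order at least $\sqrt m$. At fixed accuracy, $\kappa^2$ and $\kappa^\alpha$ then correspond to $m$ and $m^{\alpha/2}$.

### 2.2 Salvage Fund

Write the allocation as a constant multiple of $b_\delta\boldsymbol x$. Firm $i$ fails when $\xi_i>b_\delta y_i(\boldsymbol x)+m_i$, where $y_i$ is linear and $m_i\ge0$ (Blanchet, Zhang, and Zwart 2024). Take $\eta=1$ and

$$\phi(\boldsymbol x,\boldsymbol\xi)=\max_i\frac{\xi_i^+}{b_\delta y_i(\boldsymbol x)+m_i}.$$

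If every $y_i$ is bounded below on $X$ by a positive constant, Assumption 1 holds with $L=L_0\|\boldsymbol\xi\|/b_\delta$. This loss defines the same chance constraint as the additive loss of Senapati et al. (2025), but a different CVaR constraint.

### 2.3 The Sampling Model

**Definition 2** In a *round*, a procedure chooses a cap $k\in\{1,2,\dots,\infty\}$ and a measurable function $q\ge0$ with $q/(1+L^2)$ bounded. The oracle generates a Poisson process on $[0,1]\times\mathbb R^d$ with intensity $dt\,q(\boldsymbol\xi)P(d\boldsymbol\xi)$. It returns the points in time order, stopping after $k$ of them. Each returned point is one *sample*.

A procedure may be randomized. It knows $X,\boldsymbol c,\phi,L$ and all scalar parameters, and it sees $P$ only through the oracle. Bounds on its rounds and samples hold surely. We count these two resources only, not arithmetic or evaluations of $\phi$.

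The scenarios of a round are independent draws from the change of measure $qP/\mathbb Eq$. When $q$ is a large multiple of $\mathbb I(\phi(\boldsymbol x,\boldsymbol\xi)>z)$, the oracle is an ideal state-dependent sampler, and a few arrival times estimate the probability of this event with bounded relative error.

The model differs in two ways from the oracle of Senapati et al. (2025). Sampling is exact, and the normalizing constant $\mathbb Eq$ is estimated rather than given. Some restriction of the second kind is unavoidable when $q$ is arbitrary, since one exact value of $\mathbb Eq$ can identify a law within a finite family.

## 3 SMOOTHING AND ASSOCIATED PRECONDITIONING

We first consider minimizing the risk over a nonempty compact convex set $X'\subseteq X$. Let $\Psi^*$ be the minimal CVaR. Let $\boldsymbol x^*$ attain it, and let $z^*$ be the VaR of its loss. For every $\boldsymbol x\in X$, taking $z=G$ gives

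$$\mathrm{CVaR}_{1-\delta}\{\phi(\boldsymbol x,\boldsymbol\xi)\}\le G+G^{-1}\int_{L>G}L^2\,d\mu\le2G.\tag{3}$$

In particular, $0\le z^*\le\Psi^*\le2G$.

Put $H=\lceil\alpha\log(8\kappa)\rceil\ge6$. Rescale the unit of loss so that $\varepsilon=8H$ and $G=8\kappa H$. Let $Z$ be the largest element of the grid

$$\mathcal Z=\{H,2H,4H,\dots\}\cap[H,G]$$

that does not exceed $z^*+H$. Then $Z\le z^*+H\le5Z$. The final procedure will try every element of $\mathcal Z$.

The scale $Z$ preconditions the threshold variable. Let $U=X'\times[0,4]$, and let $\nu$ be the restriction of $\mu$ to $\{L>Z\}$. For $u=(\boldsymbol x,\zeta)\in U$, set

$$z(u)=Z(1+\zeta),\qquad a(u,\boldsymbol\xi)=\phi(\boldsymbol x,\boldsymbol\xi)-z(u),\qquad\Psi(u)=z(u)+\int a(u,\cdot)^+d\mu.$$

On $\{L>Z\}$ we have $\|\nabla a\|^2\le2L^2$, and elsewhere $a\le0$. By Assumption 2, the total mass of $\nu$ is at most $(G/Z)^\alpha\le e^H$. This bound keeps $\delta$ out of the smoothing error. Let $u^\dagger\in U$ be the point with decision $\boldsymbol x^*$ and $z(u^\dagger)=z^*+H$.

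Let $h(t)=e^t$ for $t\le0$ and $h(t)=1+t$ for $t\ge0$. Define

$$F(u)=z(u)+\int h(a(u,\cdot))\,d\nu,\qquad p(u,\boldsymbol\xi)=\min\{1,e^{a(u,\boldsymbol\xi)}\},\qquad M(u)=\int p(u,\cdot)\,d\nu.$$

The function $F$ is convex, with subgradient $\nabla F=\nabla z+\int p\,\nabla a\,d\nu$. Write

$$\Delta(u)=F(u)-\Psi^*+1,\qquad D(u,y)=F(u)-F(y)-\langle\nabla F(y),u-y\rangle.$$

**Lemma 1** For all $u,y\in U$:

1. $\Psi^*\le\Psi(u)\le F(u)$, $\ 1\le\Delta(u)\le8Ge^H$, and $\Delta(u^\dagger)\le2H$.
2. $M(u)\le2\Delta(u)$ and $\int p(u,\cdot)L^2d\nu\le G^2(M(u)+1)$.
3. $\int(p(y,\cdot)-2p(u,\cdot))^+d\nu\le6D(u,y)$. In particular, $M(y)\le4\Delta(u)+6D(u,y)$.

*Proof.* (1) The first claim, and hence $\Delta\ge1$, follows from the definition of CVaR and $h(t)\ge t^+$. Since $h(t)\le t^++1$,

$$F(u)\le5G+\frac2Z\int L^2d\nu\le5G+2Ge^H.$$

Finally, $h(t-H)\le t^++e^{-H}$ gives $F(u^\dagger)\le\Psi^*+H+1$.

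(2) We have $h(t)-h(t-1)\ge(1-e^{-1})h'(t)\ge h'(t)/2$. Using the threshold $z(u)+1$ in the definition of CVaR,

$$\Psi^*\le z(u)+1+\int h(a(u,\cdot)-1)\,d\nu\le F(u)+1-M(u)/2.$$

For the second claim, split the integral at $L=G$ and apply Assumption 2.

(3) Write $a_u=a(u,\boldsymbol\xi)$ and $a_y=a(y,\boldsymbol\xi)$. By convexity of $a$, the quantity $D(u,y)$ is at least the $\nu$-integral of

$$h(a_u)-h(a_y)-h'(a_y)(a_u-a_y)=\int_{a_u}^{a_y}\big(h'(a_y)-h'(s)\big)\,ds\ge0.$$

Suppose that $p(y,\boldsymbol\xi)>2p(u,\boldsymbol\xi)$, and put $b=\min\{a_y,0\}$. Then $a_u<b-\log2$. The interval $[b-\log2,b]$ contributes $e^b(\log2-\frac12)\ge p(y,\boldsymbol\xi)/6$ to the last integral. ∎

## 4 STOCHASTIC GRADIENT DESCENT PROCEDURES

**Theorem 1** Suppose that Assumptions 1 and 2 hold and that $(CVaR_\delta)$ is feasible. For every $\delta\in(0,1)$, integer $T\ge1$ and $\beta\in(0,1/2)$, there is a procedure that returns an $\varepsilon$-solution with probability at least $1-\beta$. It uses $O(T\log^4(\kappa/\beta))$ rounds and

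$$O\Big(\big(\kappa^2+\kappa^\alpha T^{-(3\alpha-2)/2}\big)\log^{\alpha+6}(\kappa/\beta)\Big)$$

samples.

The procedure runs in epochs and has two sources of scenarios. A *stream* is tuned to the state at the start of the epoch. A state-independent *pool* covers the scenarios that become dangerous during the epoch. Lemma 1(3) charges the variance of the pool to the progress of the algorithm, and Lemma 2 below lets a single pool serve all epochs.

We take gradients in a small ball, at convex combinations of an average and a fast iterate, as in Carmon et al. (2024). A stopping rule and a half step, as in the Lookahead method of Zhang et al. (2019), replace their search for a multiplier. Paying for variance with a Bregman term is an idea from variance reduction (Allen-Zhu 2018).

We may assume $2\le T\le2\kappa^{2/3}$, since the first term of (1) dominates once $T\ge\kappa^{2/3}$. Let $C_0$ be a large absolute integer, and set

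$$J=C_0TH,\qquad\gamma=\frac1{100C_0G^2H},\qquad\bar A=\frac{36}{\gamma H},$$

$$B=\frac{T}{48\gamma},\qquad\ell=\frac{T^{3/2}}2,\qquad k=\left\lceil\frac{200C_0H^2\bar A}{T}\right\rceil.$$

Note that $\bar A=3600C_0G^2$, $B\ge G^2$ and $\ell\le G$. The pool is a Poisson process of points $(t,\boldsymbol\xi,s)\in[0,\bar A/T]\times\mathbb R^d\times[0,1]$ with intensity

$$\Lambda=dt\cdot B^{-1}L^2\,\mathbb I(L>\ell)\,\nu(d\boldsymbol\xi)\cdot ds.$$

One round generates the restriction of such a process to any region. We request the $\boldsymbol\xi$-marginal from the oracle and draw $(t,s)$ uniformly from the corresponding section.

---

**Algorithm 1:** Stochastic gradient descent with a recycled pool

Set $A=e^{-H}$, choose any $\bar u=v\in U$, and draw the pool. Repeat the following epoch until $A=\bar A$, at most $J$ times. Then return $\bar u$.

1. Set $w_0=v$, $\ y_0=(1-\frac1T)\bar u+\frac1Tv$, $\ t_{\max}=\min\{A/T,\bar A-A\}$, and
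$$q=2p(\bar u,\cdot)+e\,p(y_0,\cdot)\,\mathbb I(L\le\ell).$$
Draw the stream, a Poisson process with intensity $dt\,q\,d\nu$ on $[0,t_{\max}]$, with cap $k$. Start an independent Poisson clock of rate 1.

2. Let $t$ increase from 0, and write $y_t=(1-\frac1T)\bar u+\frac1Tw_{t-}$ and $r_t=(p(y_t,\cdot)-q)^+$. Update $w_t=\Pi_U(w_{t-}-\gamma g)$ at the following events:
   - a tick of the clock, with $g=\nabla z$;
   - a stream point $(t,\boldsymbol\xi)$, with $g=\min\{1,p(y_t,\boldsymbol\xi)/q(\boldsymbol\xi)\}\nabla a(y_t,\boldsymbol\xi)$;
   - a pool point $(t,\boldsymbol\xi,s)$ such that $s<r_t(\boldsymbol\xi)$, with $g=BL(\boldsymbol\xi)^{-2}\nabla a(y_t,\boldsymbol\xi)$.

3. Stop at the first time $\sigma$ at which $t=t_{\max}$, or $\|w_t-v\|>T^{-1/2}$, or the $k$th stream point has been processed.

4. Replace $(A,\bar u,v)$ by
$$A'=A+\sigma,\qquad\bar u'=\frac{A\bar u+\int_0^\sigma w_t\,dt}{A'},\qquad v'=\frac{v+w_\sigma}2.$$

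5. Redraw the pool on $E=\{(t,\boldsymbol\xi,s):t\le\sigma,\ s<r_t(\boldsymbol\xi)\}$, and keep it elsewhere.

---

The algorithm uses at most $2J+1$ rounds. Since $p(u,\boldsymbol\xi)=\int_0^\infty e^{-s}\,\mathbb I(\phi(\boldsymbol x,\boldsymbol\xi)>z(u)-s)\,ds$, its samplers are thinned mixtures of conditional laws given events $\{\phi(\boldsymbol x,\boldsymbol\xi)>z,\ L\in I\}$, with $I$ an interval.

The *history* consists of all past streams, all past clocks, and the pool points that have caused updates. It determines $(A,\bar u,v)$.

**Lemma 2** At the start of each epoch, conditionally on the history, the pool is a Poisson process with intensity $\Lambda$.

*Proof.* This is an instance of the Markov property for stopping sets (Zuyev 1999), and we include the argument. Assume the claim at the start of an epoch, and condition also on that epoch's stream and clock. Then $E=E(\mathcal P)$ is a function of the pool $\mathcal P$.

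Points outside $E$ cause no update. Thus any configuration that agrees with $\mathcal P$ on $E(\mathcal P)$ produces the same trajectory and the same set $E$. It follows that, for a finite set $\omega$,

$$\mathcal P\cap E(\mathcal P)=\omega\quad\Longleftrightarrow\quad\mathcal P\cap E(\omega)=\omega,$$

and in that case $E(\mathcal P)=E(\omega)$.

The multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4) states that, for $f\ge0$,

$$\mathbb E\sum_{\omega\subseteq\mathcal P,\,|\omega|=j}f(\omega,\mathcal P\setminus\omega)=\frac1{j!}\int\mathbb Ef(\omega,\mathcal P)\,\Lambda^j(d\omega).$$

Together with independence on disjoint sets, it gives, for $f_1,f_2\ge0$,

$$\mathbb E[f_1(\mathcal P\cap E)f_2(\mathcal P\setminus E)]=\sum_{j\ge0}\frac1{j!}\int_{\omega\subseteq E(\omega)}f_1(\omega)\,e^{-\Lambda(E(\omega))}\,\mathbb Ef_2(\mathcal P\setminus E(\omega))\,\Lambda^j(d\omega).$$

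Hence, given $\mathcal P\cap E$, the remaining points are Poisson with intensity $\Lambda$ restricted to $E^c$. Step 5 adds an independent Poisson process on $E$, which proves the claim for the next epoch. ∎

Define the potential $\Phi=A\Delta(\bar u)+\|v-u^\dagger\|^2/\gamma$, and write $D_t=D(\bar u,y_t)$.

**Lemma 3** Conditionally on the history, one epoch satisfies

$$\mathbb E\left[\Phi'+\frac T4\int_0^\sigma D_t\,dt+\frac{\|w_\sigma-v\|^2}{4\gamma}\right]\le\left(1+\frac{0.06}J\right)\Phi+2H\,\mathbb E\sigma.$$

*Proof.* For $t\le\sigma$ we have $\|y_t-y_0\|\le T^{-3/2}$. On $\{Z<L\le\ell\}$ this gives $|a(y_t,\cdot)-a(y_0,\cdot)|\le1$, so

$$e^{-1}\le p(y_t,\cdot)/p(y_0,\cdot)\le e.\tag{4}$$

In particular, $r_t=0$ on this set. The mean of $g$ per unit time is therefore

$$\nabla z+\int\big(\min\{p(y_t,\cdot),q\}+r_t\big)\nabla a(y_t,\cdot)\,d\nu=\nabla F(y_t).$$

By Lemma 1 and $B\ge G^2$, the mean of $\|g\|^2$ per unit time is at most

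$$G^2+2\int p(y_t,\cdot)L^2d\nu+2B\int r_t\,d\nu\le12G^2\Delta(\bar u)+24BD_t.$$

Each update satisfies

$$\|w_t-u^\dagger\|^2\le\|w_{t-}-u^\dagger\|^2-2\gamma\langle g,w_{t-}-u^\dagger\rangle+\gamma^2\|g\|^2.$$

By Lemma 2, the three sources are independent Poisson processes, and $\sigma$ is a bounded stopping time. The expected sum of a predictable function over their points equals its expected integral against the intensity (Brémaud 1981). All terms here are integrable because $\int L^2d\nu<\infty$. The half step gives

$$\|v'-u^\dagger\|^2-\|v-u^\dagger\|^2=\tfrac12\big(\|w_\sigma-u^\dagger\|^2-\|v-u^\dagger\|^2\big)-\tfrac14\|w_\sigma-v\|^2.$$

Write $I_t=\langle\nabla F(y_t),w_{t-}-u^\dagger\rangle$. Since $12\gamma B=T/4$, these facts yield

$$\mathbb E\,\frac{\|v'-u^\dagger\|^2-\|v-u^\dagger\|^2+\frac14\|w_\sigma-v\|^2}{\gamma}\le\mathbb E\int_0^\sigma\Big(-I_t+6\gamma G^2\Delta(\bar u)+\frac T4D_t\Big)dt.\tag{5}$$

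We turn to the average. We have $Ty_t=(T-1)\bar u+w_{t-}$. The definition of $D_t$ and the subgradient inequality for $F(u^\dagger)$ give

$$TF(y_t)-(T-1)F(\bar u)-F(u^\dagger)\le I_t-(T-1)D_t.$$

Moreover, $A'\bar u'=(A-(T-1)\sigma)\bar u+T\int_0^\sigma y_t\,dt$. The weights are nonnegative because $\sigma\le A/T$, and they sum to $A'$. By Jensen's inequality,

$$A'\Delta(\bar u')\le A\Delta(\bar u)+\sigma\Delta(u^\dagger)+\int_0^\sigma\big(I_t-(T-1)D_t\big)dt.\tag{6}$$

Add (5) to the expectation of (6). The claim follows from $T-1\ge T/2$, $\Delta(u^\dagger)\le2H$, $\sigma\Delta(\bar u)\le\Phi/T$ and $6\gamma G^2/T=0.06/J$. ∎

**Proposition 1** There is a sample budget of order $H^5\kappa^2+H^{\alpha-1}\kappa^\alpha T^{-(3\alpha-2)/2}$ such that, with probability at least $1/4$, Algorithm 1 stays within the budget and returns $\bar u$ with $\Psi(\bar u)\le\Psi^*+\varepsilon/2$.

*Proof.* Let $\Phi_j$ be the potential after $j$ epochs, frozen once $A=\bar A$. It is bounded. By Lemma 1, $\Phi_0\le8G+17/\gamma\le H\bar A/2$. The epoch lengths sum to at most $\bar A$, so Lemma 3 gives

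$$\max_{j\le J}\mathbb E\Phi_j\le2.5H\bar A+0.06\max_{j\le J}\mathbb E\Phi_j.$$

Consequently, with sums taken over the epochs,

$$\max_{j\le J}\mathbb E\Phi_j\le2.7H\bar A,\qquad\mathbb E\sum\left[\frac T4\int_0^\sigma D_t\,dt+\frac{\|w_\sigma-v\|^2}{4\gamma}\right]\le2.7H\bar A.\tag{7}$$

Since $\sigma\Delta(\bar u)\le\Phi/T$, we also have

$$\mathbb E\sum\sigma\Delta(\bar u)\le2.7C_0H^2\bar A.\tag{8}$$

*Number of epochs.* An epoch can end in three ways.

- It reaches $t_{\max}$. Unless it is the last epoch, it multiplies $A$ by $1+1/T$. This happens at most $1+2T\log(\bar Ae^H)\le1+2T(4H+\log(3600C_0))$ times.
- The iterate leaves the ball. By (7), the expected number of such epochs is at most $4\gamma T\cdot2.7H\bar A\le400T$.
- It processes $k$ stream points. By (4) and Lemma 1, for every $t\le\sigma$,
$$\int q\,d\nu\le2M(\bar u)+e^2M(y_t)\le34\Delta(\bar u)+45D_t.$$
By (7) and (8), the expected total number of stream points processed is at most $200C_0H^2\bar A$. The expected number of such epochs is thus at most $T$.

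For large $C_0$, the three bounds sum to at most $J/40$. So the algorithm ends with $A<\bar A$ with probability at most $1/40$.

*Accuracy.* If it ends with $A=\bar A$ and $\Delta(\bar u)>4H$, then $\Phi_J>4H\bar A$. By (7), this has probability at most $0.675$. When $\Delta(\bar u)\le4H$, Lemma 1 gives $\Psi(\bar u)\le\Psi^*+\varepsilon/2$.

*Samples.* The streams use at most $Jk=O(H^5\kappa^2)$ samples. By Assumption 2 at $t=\max\{\ell,Z\}$, the expected size of the initial pool is at most

$$\frac{\bar A}{TB}\,G^\alpha\ell^{2-\alpha}=\frac{1728}{HT^2}\,G^\alpha\ell^{2-\alpha}=O\big(H^{\alpha-1}\kappa^\alpha T^{-(3\alpha-2)/2}\big).$$

The expected total cost of Step 5 is at most

$$\mathbb E\sum\int_0^\sigma\frac1B\int p(y_t,\cdot)L^2d\nu\,dt\le\mathbb E\sum\int_0^\sigma(M(y_t)+1)\,dt=O(H^2\bar A).$$

Take the budget to be 20 times the sum of these bounds. The total failure probability is at most $0.025+0.675+0.05=3/4$. ∎

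### 4.1 Outer Search and Proof of Theorem 1

By (3), we may assume $\eta\le2G$.

*Testing a candidate.* Given $u$, put $s=\eta+3\varepsilon/4-z(u)$, and reject if $s\le0$. Otherwise use one round with $q=\lambda\,a(u,\cdot)^+/\delta$ and cap $\lceil\lambda s\rceil$. Accept if the cap is not reached.

The uncapped count is Poisson with mean $\lambda(\Psi(u)-z(u))$. By the Chernoff bounds, the test accepts when $\Psi(u)\le\eta+\varepsilon/2$ and rejects when $\Psi(u)>\eta+\varepsilon$, except with probability $\exp(-\lambda\varepsilon^2/(96G))$. An error probability $\beta'$ thus costs $O(\kappa^2\log(1/\beta'))$ samples.

*Searching a set $X'$.* For each $Z\in\mathcal Z$, run Algorithm 1 independently $O(\log(\kappa/\beta))$ times. Use caps to abandon any run that exceeds the budget of Proposition 1. Test each output, and return the decision of an accepted output if there is one.

With suitable constants and $\log(1/\beta')=O(\log(\kappa/\beta))$, two statements hold except with probability $\beta/(2+\log_2\kappa)$. Any returned decision has CVaR at most $\eta+\varepsilon$. If $X'$ contains a feasible point, some decision is returned.

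*Bisection.* First search $X$. The range of $\boldsymbol c^T\boldsymbol x$ over $X$ is an interval $[b_-,b_+]$ of length at most $\|\boldsymbol c\|$. At its midpoint $b$, search $X\cap\{\boldsymbol c^T\boldsymbol x\le b\}$. Set $b_+=b$ if a decision is returned, and $b_-=b$ otherwise.

If no search errs, then $b_-\le f^*$ throughout, and the last returned decision costs at most $b_+$. After $\lceil\log_2\kappa\rceil$ steps, that decision is an $\varepsilon$-solution. There are $O(\log^3(\kappa/\beta))$ runs in all, and $H=O(\log\kappa)$. This proves Theorem 1. ∎

### 4.2 The Original Chance Constraint

Senapati et al. (2025) ask whether a CVaR procedure can yield solutions of $(CCP_\delta)$. The asymptotic proportionality of VaR and CVaR, used for this purpose by Blanchet, Jorritsma, and Zwart (2024) and Deo and Murthy (2025), transfers Theorem 1 to that problem. The following statement covers both running examples.

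**Corollary 1** Let $\boldsymbol\xi$ be regularly varying with index $\alpha>2$. Let $\phi_\delta$ satisfy Assumption 1 on a fixed set $X$, with $L=L_0\|\boldsymbol\xi\|/b_\delta$. Suppose that $b_\delta\phi_\delta$ is positively homogeneous of degree one in $\boldsymbol\xi$ and converges uniformly on $X\times\mathbb S^{d-1}$ to a continuous $\phi_0$. Define $G$ by (2), and let $\varepsilon\le G/2$.

For all sufficiently small $\delta$ for which $(CCP_\delta)$ is feasible, the rounds and samples of Theorem 1 suffice to find, with probability at least $1-\beta$, a point $\hat{\boldsymbol x}\in X$ such that

$$\mathbb P(\phi_\delta(\hat{\boldsymbol x},\boldsymbol\xi)>\eta+3\varepsilon)\le\delta,\qquad\boldsymbol c^T\hat{\boldsymbol x}\le\mathrm{val}(CCP_\delta)+\|\boldsymbol c\|/\kappa.$$

*Proof.* Let $f\ge0$ be continuous and homogeneous of degree one. Regular variation gives $\mathrm{VaR}_{1-\delta}\{f(\boldsymbol\xi)\}/b_\delta\to(\mathbb Ef(\Theta)^\alpha)^{1/\alpha}$. By Karamata's theorem, the corresponding limit for CVaR is $\alpha/(\alpha-1)$ times as large. If $f(\Theta)=0$ almost surely, this follows by comparison with $f+\omega\|\cdot\|$ as $\omega\downarrow0$.

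If $\boldsymbol x_\delta\to\boldsymbol x$, then for each $\omega>0$ the function $b_\delta\phi_\delta(\boldsymbol x_\delta,\cdot)$ eventually lies between $(\phi_0(\boldsymbol x,\cdot)\pm\omega\|\cdot\|)^+$. By compactness, both limits are uniform over $X$. Thus $|\mathrm{VaR}-\frac{\alpha-1}\alpha\mathrm{CVaR}|\le\varepsilon$ on $X$ for small $\delta$.

Apply Theorem 1 with $\eta$ replaced by $\frac\alpha{\alpha-1}(\eta+\varepsilon)$. Every feasible point of $(CCP_\delta)$ is feasible for this program. Every $\varepsilon$-solution has VaR at most $\eta+3\varepsilon$. ∎

## 5 A MATCHING LOWER BOUND

**Theorem 2** For each $\alpha>2$ there are $c_\alpha,\kappa_\alpha>0$ with the following property. Let $\kappa\ge\kappa_\alpha$, $\delta\le\kappa^{-\alpha}$ and $T\ge1$. There are a set $X$, a loss proportional to $(\boldsymbol x^T\boldsymbol\xi)^+$, and a finite family of regularly varying laws of index $\alpha$ such that:

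1. Each law satisfies Assumptions 1 and 2 and admits a decision with zero loss almost surely.
2. Any $T$-round procedure that, for each law, returns $\hat{\boldsymbol x}\in X$ with $\mathbb P(\phi(\hat{\boldsymbol x},\boldsymbol\xi)>2\varepsilon)\le\delta$ with probability at least $2/3$ needs a sample budget
$$N\ge c_\alpha\big(\kappa^2+\kappa^\alpha T^{-(3\alpha-2)/2}\big).$$

For $\eta=\varepsilon$, every $\varepsilon$-solution meets the requirement in part 2. The bound therefore applies to both programs, even with $\boldsymbol c=\boldsymbol0$.

### 5.1 Reduction to a Guessing Game

Take $\varepsilon=1$ and $g=\kappa(1-2/\alpha)^{1/\alpha}$. Let $X$ lie in the ball of radius $1/2$ about the origin, and set

$$\phi=g\delta^{1/\alpha}(\boldsymbol x^T\boldsymbol\xi)^+,\qquad L=g\delta^{1/\alpha}\|\boldsymbol\xi\|,\qquad\boldsymbol\xi=R\,\boldsymbol\theta.$$

Here $\mathbb P(R>r)=r^{-\alpha}$ for $r\ge1$. The vector $\boldsymbol\theta$ is independent of $R$ and uniform on a hidden set $S$. This set has known size and lies in a known finite dictionary of nonzero vectors of norm at most 1.

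Integrating the Pareto density verifies Assumption 2 for all $t>0$. Since $\delta g^\alpha\le1$, a decision meets the requirement of Theorem 2 exactly when

$$\sum_{\boldsymbol\theta\in S}\big((\boldsymbol x^T\boldsymbol\theta)^+\big)^\alpha\le|S|\,(2/g)^\alpha.\tag{9}$$

A round $(q,k)$ can be simulated as follows. Let $P_{\boldsymbol\theta}$ be the law of $R\boldsymbol\theta$ for fixed $\boldsymbol\theta$. For every dictionary vector, generate an independent Poisson process with intensity $dt\,q\,dP_{\boldsymbol\theta}/|S|$. List all these points in time order. Go through the list asking "is $\boldsymbol\theta\in S$?", and stop at the $k$th yes or at the end. The points answered yes have the law of the oracle's reply.

Generating the list needs no knowledge of $S$. After fixing all random seeds, a procedure is therefore a deterministic *strategy* with $T$ lists and at most $N$ yes answers. Negative answers are free. It suffices to bound the success probability of such strategies when $S$ is random.

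### 5.2 The Term $\kappa^2$

Take $n=\lfloor g^2/640\rfloor$ pairs of assets. The set $S$ contains one of the two coordinate vectors of each pair, chosen independently and uniformly. Let $X$ consist of the nonnegative vectors whose holdings in each pair sum to $1/(2\sqrt n)$. Holding only the assets outside $S$ gives zero loss.

Suppose that $N\le n/20$. The first question about a pair is answered yes with conditional probability $1/2$. So the expected number of pairs questioned is at most $2N$. In any other pair, the asset in $S$ receives a holding of at least $1/(4\sqrt n)$ with conditional probability at least $1/2$.

The number $Y\le n$ of pairs with such a holding therefore has $\mathbb EY\ge0.45n$. Hence $\mathbb P(Y>n/10)\ge7/18>1/3$. On this event (9) fails, because $(g/(8\sqrt n))^\alpha\ge10$. A successful procedure must have $N>n/20$, which is of order $\kappa^2$.

### 5.3 Following a Hidden Path

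Let $K=100T$, and let $V_0,\dots,V_K$ be disjoint sets of $n$ labels each. Let $\pi_i:V_i\to V_{i+1}$, for $0\le i<K$, be independent uniform bijections. An *edge of layer $i$* is a pair $(v,w)\in V_i\times V_{i+1}$, and it is *present* if $\pi_i(v)=w$. A question asks whether an edge is present. Fix $v_0\in V_0$, and set $v_{i+1}=\pi_i(v_i)$.

The next lemma is a form of pointer chasing (Nisan and Wigderson 1993). Its proof uses the idea of restoring density (Göös et al. 2016; Mao et al. 2025). We need a version that allows unlimited negative answers and the discovery of a constant fraction of all present edges.

**Lemma 4** Suppose that a strategy with $T$ lists and at most $N\le nK/25000$ yes answers outputs a set $W\subseteq V_{K/10}$ with $|W|\le18K$. If $n\ge1000K$, then $\mathbb P(v_{K/10}\in W)<2/3$.

*Proof.* We give the strategy extra information. We keep a frontier $s$, initially 0, such that $\pi_0,\dots,\pi_{s-1}$ have been revealed completely. Call an edge *confirmed* once it has been answered yes. While $s<K$, process each list in three steps.

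1. Go through the list, skipping questions about layers at most $s$, until the $k$th yes or the end.
2. While some unconfirmed edge in a layer above $s$ has conditional probability greater than $e^3/n$, ask about it. Call these questions *free*.
3. Reveal $\pi_s$. Follow confirmed edges from $v_{s+1}$ for as long as possible, say for $r$ steps. Move the frontier to $s+1+r$, and reveal all bijections below it.

These steps determine the true reply to the list, and Step 1 receives no more yes answers than that reply contains. Every observation concerns a single layer. Given the observations, the bijections are thus independent, and each is uniform on its set of consistent values.

The following invariant holds before and after each list, provided $s<K$: the label $v_s$ has no confirmed outgoing edge, and every unconfirmed edge in a layer at least $s$ has conditional probability at most $e^3/n$.

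*Few edges are confirmed.* Count each question in Steps 1 and 2 only the first time it is asked. There are at most $Kn^2$ such questions. Let $p$ be the conditional probability that a question is answered yes, and let $Y$ be the final number of confirmed edges. Then $\mathbb EY=\mathbb E\sum p$.

Consider a layer with $y$ confirmed edges. The product of the conditional probabilities of its answers is the fraction of bijections consistent with them. This fraction is at most $(n-y)!/n!\le(e/n)^y$. Take logarithms and expectations, and bound the entropy of each answer by $p\log(e/p)$. We obtain

$$\mathbb E\sum p\log\frac{e^2}{np}\ge0.$$

A free question contributes at most $-p$ to this sum. By $\log x\le x-1$, any question contributes

$$p\log\frac{e^{-8}}{np}+10p\le\frac{e^{-8}}n+9p.$$

The expected number of free yes answers is therefore at most $e^{-8}Kn+9N$, and

$$\mathbb EY\le e^{-8}Kn+10N.\tag{10}$$

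*The frontier moves slowly.* Just before Step 3 for list $j$, consider the labels in $V_{s+1}$ with no confirmed incoming edge. The maximal confirmed paths that start at these labels are disjoint. Let $\mathcal C_j$ be the set of their edges.

Steps 1 and 2 have not changed the law of $\pi_s$. So $v_{s+1}$ is one of these labels, and it equals each with probability at most $e^3/n$. The conditional mean of $r$ is thus at most $e^3|\mathcal C_j|/n$.

The sets $\mathcal C_j$ are pairwise disjoint. Indeed, an edge of $\mathcal C_j$ is joined to $V_{s+1}$ by confirmed edges. At a later frontier $s'>s$, either its layer is at most $s'$, or its ancestor in $V_{s'+1}$ has a confirmed incoming edge. In neither case is it counted again.

Hence $\sum_j|\mathcal C_j|\le Y$. By (10), the final frontier satisfies

$$\mathbb Es\le T+\frac{e^3}n\mathbb EY\le\left(\frac1{100}+e^{-5}+\frac{10e^3}{25000}\right)K\le\frac K{40}.$$

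So $s\ge K/10$ with probability at most $1/4$. If $s<K/10$, condition on the observations and on all bijections other than $\pi_s$. Then $v_{K/10}$ is a bijective image of $\pi_s(v_s)$, and it takes each value with probability at most $e^3/n$. Therefore

$$\mathbb P(v_{K/10}\in W)\le\frac14+\frac{18e^3K}n<\frac23.\qquad∎$$

### 5.4 Proof of Theorem 2

We embed the path in a long-short portfolio problem. The risk along the path is a chain function, of the kind used in lower bounds for higher-order methods (Arjevani et al. 2019). Set

$$K=100T,\qquad\rho=\frac1{6K^{3/2}},\qquad n=\left\lfloor\frac{(g\rho/6)^\alpha}{10}\right\rfloor.$$

Suppose first that $n<1000K$. Then $\kappa^\alpha K^{-(3\alpha-2)/2}=O(K^2)$, which is $O(\kappa^2)$ if $K\le\kappa$. If $K>\kappa$, the same expression is at most 1. In both cases Section 5.2 proves the theorem. We now assume $n\ge1000K$.

Assign a unit vector $\boldsymbol u_v$ to every label, with $|\boldsymbol u_v^T\boldsymbol u_w|\le K^{-2}$ for $v\ne w$. By Hoeffding's inequality and a union bound, normalized random sign vectors in dimension $O(T^4\log\kappa)$ achieve this with positive probability. Let

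$$X=\big\{(\tfrac14,\boldsymbol y):\ \|\boldsymbol y\|\le\tfrac14,\ \boldsymbol y^T\boldsymbol u_{v_0}\ge(K-1)\rho\big\}.$$

The dictionary vector of an edge $(v,w)$ is $\boldsymbol\theta=\frac13(-12\rho,\boldsymbol u_v-\boldsymbol u_w)$. It has norm at most 1, and

$$\boldsymbol x^T\boldsymbol\theta=\tfrac13\big(\boldsymbol y^T\boldsymbol u_v-\boldsymbol y^T\boldsymbol u_w-3\rho\big).$$

Let $S$ consist of the vectors of the $nK$ present edges.

*A decision with zero loss.* Put $\boldsymbol y^*=\rho\sum_{i<K}(K-i)\boldsymbol u_{v_i}$. Then $\|\boldsymbol y^*\|^2\le\rho^2(K^3+K^2)\le1/18$. The number $\boldsymbol u_v^T\boldsymbol y^*$ is within $\rho$ of $(K-i)\rho$ if $v=v_i$, and within $\rho$ of 0 if $v$ is off the path. Thus $(\frac14,\boldsymbol y^*)\in X$. Along any present edge this number drops by at most $3\rho$, so the loss is zero.

*Every acceptable decision locates the path.* For $(\frac14,\boldsymbol y)\in X$, define

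$$W=\{v\in V_{K/10}:\ \boldsymbol y^T\boldsymbol u_v\ge K\rho/2\}.$$

Any $j\le K^2$ distinct labels of $W$ satisfy

$$\frac{j}{12\sqrt K}\le\|\boldsymbol y\|\,\Big\|\sum\boldsymbol u_v\Big\|\le\frac{\sqrt{2j}}4,$$

which forces $j\le18K$. Since $18K<K^2$, we have $|W|\le18K$.

Suppose that $v_{K/10}\notin W$. Over the first $K/10$ edges of the path, $\boldsymbol y^T\boldsymbol u_v$ drops by more than $(K/2-1)\rho$. The sum of $3\boldsymbol x^T\boldsymbol\theta$ over these edges then exceeds $(K/5-1)\rho\ge K\rho/10$. By Jensen's inequality,

$$\sum_{\boldsymbol\theta\in S}\big((\boldsymbol x^T\boldsymbol\theta)^+\big)^\alpha>\frac K{10}\left(\frac\rho3\right)^\alpha\ge nK\left(\frac2g\right)^\alpha,$$

so (9) fails.

A successful procedure must therefore have $v_{K/10}\in W$ with probability at least $2/3$. Lemma 4 gives $N>nK/25000$, which is of order $\kappa^\alpha T^{-(3\alpha-2)/2}$. Choosing the harder of this family and that of Section 5.2 proves Theorem 2. ∎

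## 6 CONCLUSION AND DISCUSSION

Under a power-law tail bound, independence of the rarity parameter needs only polylogarithmically many changes of measure. Further state dependence improves the dependence on the conditioning of the problem, from $\kappa^\alpha$ to $\kappa^2$, at the rate given by (1). The gain disappears as $\alpha$ decreases to 2. Retuning at every iterate is never needed to reach the worst-case sample size, up to logarithms.

The lower bound is a worst-case statement. Its instances have fixed relative accuracy and growing $G$, so it does not say that a fixed regularly varying law needs $\varepsilon^{-\alpha}$ samples as $\varepsilon\to0$. The instances behind the second term of (1) also rely on hedging, and long-only portfolios with nonnegative losses may need fewer rounds. Finally, Algorithm 1 rescans its pool, so it evaluates the loss more often than it samples. The optimal trade-off between rounds and loss evaluations remains open.
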